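# Dirichlet Active Learning Need Not Settle: Prescribed Dynamics for Radial Kernels of Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet Active Learning (DiAL) selects queries using the variance of a Dirichlet field built from kernel-smoothed label counts. Miller and Murray described its late stage by a steady-state query distribution, derived formally for a Dirac kernel. We show that for every decreasing radial kernel of fixed bandwidth with a smooth, nondegenerate peak, including the Gaussian, DiAL need not approach any steady state.

Given a Lipschitz differential equation on a bounded region of $\mathbb R^d$, we construct a finite pool in $\mathbb R^{2d+5}$ with two linearly separable, noise-free classes. Starting from one specified label, a projection of the centroid of the labeled points follows the equation in logarithmic time, to a prescribed accuracy on every late window of a prescribed length. This holds surely when DiAL queries the maximizer. Under proportional sampling it holds with high probability when the inverse temperature $\lambda_n$ is at least a large multiple of $n$.

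Two consequences follow. Under these policies, a cluster carrying almost half of the probability can change its predicted class infinitely often, although the kernel separates the classes almost perfectly. Also, query frequencies converge on every finite pool when $\lambda_n=o(n)$, whereas for each $\lambda>0$ there is a finite pool on which, with $\lambda_n=\lambda n$, they fail to converge with high probability.

## 1 Introduction

An active learner uses the labels it has seen to decide which label to request next. Its training distribution is therefore produced by a feedback loop. To understand the learner at a large budget, one must understand where this loop leads.

Miller and Murray (2023) proposed Dirichlet Active Learning as a method for which both the early and the late stage can be analyzed. For the early stage, they give a cluster discovery guarantee for kernels that separate the classes. For the late stage, they formally derive an integro-differential equation for the pseudo-labels. They then replace the kernel by a Dirac mass, assume that the sampling distribution converges, and compute its limit. With a sublinear inverse temperature the limit is the reference measure. With a linear one it favors regions where the classes overlap, which they call asymptotic exploitation. They anticipate additional steady states for other kernels and leave a rigorous treatment open.

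This paper shows how far that description can be extended to radial kernels of fixed bandwidth. The sublinear case extends to every finite pool. The linear case does not extend to all finite pools for any positive slope, and for large slopes the queries can follow essentially any dynamics.

### 1.1 Setup and main contributions

We consider two classes, a fixed prior, and a radial kernel satisfying Assumption 1 below. DiAL produces labeled points $X_1,X_2,\ldots$ with empirical distribution $\mu_n$. We ask:

> *What restrictions does Dirichlet Variance place on the long-run behavior of the queries and of the classifier?*

Our contributions are as follows.

**1) DiAL can follow a prescribed flow.** For any Lipschitz flow on a bounded region, we build a pool on which a linear image of the centroid of $\mu_n$ is an approximate orbit in the time $\log n$ (Theorem 1). The classifier reports the sign of one coordinate of this orbit. The dimension of the pool does not depend on the accuracy. The result requires a specified first label and a sufficiently large linear inverse temperature, and it includes the Maximum Value policy.

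**2) Class separation does not protect the late stage.** For the same policies, we give a continuum example that satisfies the separation hypothesis of Miller and Murray with parameters arbitrarily close to ideal. DiAL starts from one random label per class. With high probability it misclassifies one of the two main clusters infinitely often, and classifies it correctly infinitely often. Passive sampling eventually classifies both clusters correctly (Theorem 2).

**3) The linear scale is the threshold for convergence.** On finite pools, sublinear schedules always give convergence to the passive distribution. Every positive linear slope fails on some pool (Theorem 3).

All three results concern the algorithm itself, without a mean-field approximation.

### 1.2 Previous Work

#### 1.2.1 Convergence of sequential selection rules

Classical results give reason to expect convergence. Wynn (1970) proved that repeatedly sampling the point of largest prediction variance in a linear model leads to a $D$-optimal design. Freise, Gaffke and Schwabe (2021) obtained an analogue for generalized linear models, where the variance depends on the responses.

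Mussmann and Liang (2018) interpret a streaming form of uncertainty sampling as preconditioned stochastic gradient descent. Raj and Bach (2022) and Liu and Li (2023) also analyze uncertainty sampling through optimization. The guarantees of Miller and Calder (2023) for graph-based learning concern exploration. We know of no earlier nonconvergence result for DiAL.

Herding (Welling, 2009; Chen and Welling, 2016) produces complicated sequences whose empirical moments nevertheless converge. Its mechanism, in which greedy choices cancel a running sum, is the idea behind Lemma 4.

#### 1.2.2 Cycles and universality in learning dynamics

Empirical frequencies can cycle in fictitious play (Shapley, 1964). The closest statistical precedent is due to Esponda, Pouzo and Yamamoto (2021), who exhibit a misspecified Bayesian learner whose action frequencies approach a cycle.

The goal of realizing arbitrary dynamics within a restricted model goes back at least to Smale (1976) for competing species. Andrade, Frongillo and Piliouras (2021) achieved it approximately for replicator dynamics in matrix games. Those constructions choose a payoff or interaction function. Here the acquisition function and the symmetric kernel are given, and we choose only the data. Our notion of following a flow is a fixed-accuracy version of the pseudotrajectories of stochastic approximation (Benaïm, 1999).

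### 1.3 Summary of Notation

The classes are $+$ and $-$. We write $|\cdot|$ for the Euclidean norm and $e_1$ for the first coordinate vector. Numbered constants $c_i,C_i$ are positive and depend only on the prior $\alpha_0$.

The construction has a small parameter $\varepsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ in Sections 3.2–3.5 refer to $\varepsilon\to0$. They may depend on everything fixed before $\varepsilon$, but are uniform in $n$ and in the query sequence.

## 2 Dirichlet Learning and query point selection

**Assumption 1.** The propagation kernel is $\mathcal K(x,x')=k(|x-x'|^2)$, where $k:[0,\infty)\to[0,1]$ is $C^1$ and nonincreasing, with $k(0)=1$, $k'(0)<0$ and $k(t)\to0$ as $t\to\infty$. The prior $\alpha_0$ is positive. Neither $k$ nor $\alpha_0$ changes during the run.

This assumption is in force throughout. It covers the Gaussian and rational quadratic kernels at every bandwidth.

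Given labeled pairs $(X_i,Y_i)_{i\le n}$, including the initial ones, define the pseudo-counts and the Dirichlet Variance by

$$
\alpha_n^\pm(x)=\alpha_0+\sum_{i\le n:\,Y_i=\pm}\mathcal K(X_i,x),\qquad
\beta_n=\alpha_n^++\alpha_n^-,\qquad
V_n=\frac{2\alpha_n^+\alpha_n^-}{\beta_n^2(\beta_n+1)}.
$$

The classifier is $\hat y_n=\operatorname{sign}(\alpha_n^+-\alpha_n^-)$. We often use

$$
\log V=\log2+\log\alpha^++\log\alpha^--G(\beta),\qquad G(\beta)=2\log\beta+\log(\beta+1). \tag{1}
$$

Let $\rho$ be the feature distribution. *Proportional Sampling* draws $X_{n+1}$ from the probability measure proportional to $e^{\lambda_nV_n}\,d\rho$. The value $\lambda_n=\infty$ denotes the *Maximum Value* policy, which selects any maximizer of $V_n$ on the support of $\rho$.

As in Section 6 of Miller and Murray, repeated queries are allowed. They use $\rho$ as the reference measure for cluster discovery, and Lebesgue measure for the asymptotic analysis. In our continuum example $\rho$ is uniform, so the two conventions agree.

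**Definition 1** (Miller and Murray, 2023). The kernel is a *$(\delta_1,\delta_2,\delta_3)$ class separator* if there are disjoint sets $B_+,B_-$, each of conditional probability at least $1-\delta_1$ given its class, such that $\mathcal K>\delta_2$ within each set and $\mathcal K<\delta_3$ between them.

## 3 Theory

### 3.1 Summary of results and discussion

Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz with $P(z):=z+F(z)$ bounded, and let $\Phi_t$ be the flow of $\dot z=F(z)$. Any Lipschitz vector field on a bounded set extends to such an $F$.

**Theorem 1 (Prescribed dynamics).** *Fix such an $F$, a point $z_0\in\mathbb R^d$, and numbers $T>1$ and $\delta\in(0,1)$. There are a finite set $\mathcal X\subset\mathbb R^{2d+5}$ with deterministic, linearly separable labels, a point $x^0\in\mathcal X$, a linear map $\Pi:\mathbb R^{2d+5}\to\mathbb R^d$, and an integer $n_*$ with the following property.*

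*For every $\rho$ with support $\mathcal X$ there is $\Lambda<\infty$ such that, if DiAL starts from the single labeled point $x^0$ and $\lambda_n\ge\Lambda n$ for all $n$, then with probability at least $1-\delta$ the vectors $\zeta_n=\Pi\big(\frac1n\sum_{i\le n}X_i\big)$ satisfy:*

1. *$|\zeta_{n_*}-z_0|\le\delta$, and $|\zeta_m-\Phi_{\log(m/n)}(\zeta_n)|\le\delta$ whenever $n_*\le n\le m\le Tn$;*
2. *for all large $n$, $\hat y_n(x^0)=\operatorname{sign}(\zeta_n\cdot e_1)$ whenever $|\zeta_n\cdot e_1|\ge\delta$.*

*Under the Maximum Value policy these conclusions hold surely, however ties are broken.*

**Theorem 2 (Separated classes).** *Let $0<\delta<1/10$. There are $\Lambda<\infty$ and a uniform distribution on a finite union of balls in $\mathbb R^9$, with deterministic, linearly separable labels, for which $\mathcal K$ is a $(\delta,1-\delta,\delta)$ class separator and the following holds.*

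*Start DiAL from one labeled point drawn from each class, with $\lambda_n\ge\Lambda n$. With probability at least $1-\delta$:*

1. *$\mu_n$ has no weak limit;*
2. *a ball of probability at least $1/2-\delta$ is entirely misclassified for infinitely many $n$, and entirely correctly classified for infinitely many $n$.*

*With independent queries from $\rho$, the same classifier almost surely has error at most $\delta$ for all large $n$.*

**Theorem 3 (Threshold for convergence).**

1. *If $\lambda_n/n\to0$, then $\mu_n\to\rho$ almost surely for every finitely supported $\rho$.*
2. *For every $\lambda>0$ and $\delta\in(0,1)$, there are a finitely supported $\rho$ on $\mathbb R^9$, deterministic labels, and one initial point per class with the following property. For every nondecreasing schedule with $\lambda_n\ge\lambda n$, the sequence $\mu_n$ fails to converge with probability at least $1-\delta$.*

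By the martingale strong law, convergence of the sampling distributions would imply convergence of $\mu_n$. So the sampling distributions also fail to converge in these examples.

**Remark 1 (Scope).** The examples depend on the kernel and have structure far below its bandwidth. The constants $n_*$ and $\Lambda$ are very large. In Theorem 3, a small $\lambda$ requires a very nonuniform $\rho$, and only a small share of the queries oscillates. The results do not contradict the Dirac kernel calculation or the finite-time cluster discovery guarantee of Miller and Murray. They do not cover shrinking bandwidths or data-dependent Poisson and heat kernels.

The construction rests on one observation. By (1), the sensitivity of $\log V$ to a label of class $y$ is $1/\alpha^y-G'(\beta)$. Where the classes are tied, the two sensitivities agree. Moving positive labels one way and negative labels the opposite way then has no local effect to first order. The same movement is visible at a location where the classes are not tied.

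We store the state of the differential equation in such a movement. A second location detects the state and returns it in orthogonal coordinates. This gives a one-way feedback loop even though the kernel is symmetric.

Sections 3.2–3.5 are deterministic. Section 3.6 treats the randomness of the policy.

### 3.2 Construction of the pool

Rescale space so that $k'(0)=-1$. Choose $b_1>0$ with $k(4b_1^2)=9/10$. Let $\kappa_0\le1/10$ be a small constant, depending only on $\alpha_0$, which is fixed in Lemma 2. Choose $t_0$ such that

$$
\kappa:=k(t_0)\in(0,\kappa_0),\qquad \chi:=-k'(t_0)\in(0,\kappa_0).
$$

This is possible because, on the interval $\{0<k<\kappa_0\}$, the continuous function $|k'|$ has infimum zero and is not identically zero. Note that $t_0>4b_1^2$.

For small $\varepsilon>0$ put

$$
b_2=\varepsilon^{1/8},\qquad n_0=\varepsilon^{-2/3},\qquad \tau=\varepsilon^3.
$$

Define two pairs of *sites* in $\mathbb R^3$:

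$$
s_1^\pm=\Big(\sqrt{t_0-b_1^2-b_2^2},\ \pm b_1,\ 0\Big),\qquad s_2^\pm=(0,0,\pm b_2).
$$

The kernel equals $\kappa$ between sites of different pairs. Within pair $j$ it equals $1-h_j$, where $h_1=1/10$ and $h_2\sim4\varepsilon^{1/4}$.

Let $U_j^\pm\subset\mathbb R^{2d+2}$ be nonempty finite sets independent of $\varepsilon$, with $U_1^-=\{0\}$. Let $w\in\mathbb R^{2d+2}$ satisfy $|w|=O(n_0)$. These are specified in Section 3.5. The pool $\mathcal X$ consists of:

- four *clouds* $\{(s_j^\pm,\varepsilon u):u\in U_j^\pm\}$, with label $\pm$;
- the *probe* $x^0=(0,\varepsilon w)$, with label $+$.

We call $u$, or $w$ for the probe, the *displacement* of the point. The function $x\mapsto x_2+x_3+b_2/2$ separates the labels.

**Definition 2.** Consider a finite or infinite sequence in $\mathcal X$ with $X_1=x^0$. Step $n$ is the selection of $X_{n+1}$. It is *good* if $V_n(X_{n+1})\ge e^{-\tau}\max_{\mathcal X}V_n$, and *bad* otherwise. The sequence is *$\tau$-greedy* if, for every $n$, at most $\tau n$ of its first $n$ steps are bad.

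We next identify the frequencies with which the clouds will be visited. For $f\in[0,1]$ let

$$
a_1=\frac{f+\kappa(1-f)}2,\qquad a_1'=a_1-\frac f{20},\qquad a_2=a_2'=\frac{1-f+\kappa f}2,\qquad
v_j(f)=\frac{2a_ja_j'}{(a_j+a_j')^3}. \tag{2}
$$

These are the limiting normalized pseudo-counts and variances when pair 1 receives a fraction $f$ of the queries and both pairs have balanced labels.

We have $v_1=(1-M^2)/(2(a_1+a_1'))$ with $M=(a_1-a_1')/(a_1+a_1')$. Both $M$ and $a_1+a_1'$ increase with $f$, so $v_1$ decreases. Also $v_2'\ge(1-\kappa)/2$, $v_1(0)>v_2(0)$ and $v_1(1)<v_2(1)$. Hence $v_1=v_2$ at a unique $f_*\in(0,1)$. Set

$$
q_1=f_*/2,\qquad q_2=(1-f_*)/2 .
$$

### 3.3 Balance between the clouds

**Lemma 1.** *Let $H_n$ be nondecreasing, $D_1\le H_1$, and $D_{n+1}\le D_n+1$. Then*

$$
D_n\le H_n+1+\#\{m<n: D_m>H_m\text{ and }D_{m+1}>D_m\}.
$$

*Proof.* Sum the increments from the last $m\le n$ at which $D_m\le H_m$. ∎

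Among $X_1,\dots,X_n$, let $N_j^\pm$ count the points in each cloud and let $S$ count the occurrences of the probe. Write $N_j=N_j^++N_j^-$ and $\Delta_j=N_j^+-N_j^-$.

**Lemma 2.** *If $\kappa_0$ is sufficiently small in terms of $\alpha_0$, and then $\varepsilon$ is sufficiently small, every $\tau$-greedy sequence satisfies the following for all $n$.*

*(a) $S\le1+\tau n$. Moreover, $\alpha_n^\pm\ge c_0n$ and $c_1/n\le V_n\le C_1/n$ on $\mathcal X$.*

*(b) $|\Delta_1|+|\Delta_2|=O(1+\varepsilon^{7/4}n)$.*

*(c) $N_j^\pm=(q_j+o(1))n+O(1)$.*

*Proof.* All kernel values in the pool are at least $\kappa/2$. By *rounding* we mean replacing each cloud point by its site, with displacement zero. Rounding changes a kernel value between cloud points by $O(\varepsilon^2)$, and one between a cloud point and the probe by $O(\varepsilon^{4/3})$. It therefore changes $\log V_n$ by $O(\varepsilon^{4/3})$. Once (a) is known, this improves to $O(\varepsilon^2+\varepsilon^{4/3}S/n)$.

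We prove (a) by induction, together with the statement that no good step selects the probe. Suppose that no good step before step $n$ has selected it. Then the bound on $S$ holds up to time $n$.

**Part 1: Balance within a pair.** Fix $j$ and put $i=3-j$. Let

$$
A^+=\alpha_0+N_j^++\kappa N_i^++S\,\mathcal K(x^0,s_j^+),\qquad A^-=\alpha_0+N_j^-+\kappa N_i^- .
$$

The probe is equidistant from $s_j^+$ and $s_j^-$. So the rounded pseudo-counts are $(A^+,A^--h_jN_j^-)$ at $s_j^+$ and $(A^+-h_jN_j^+,A^-)$ at $s_j^-$.

Put $A=A^++A^-$ and $r^\pm=N_j^\pm/A^\pm\in[0,1]$. By (1), the rounded value of $\log V(s_j^+)-\log V(s_j^-)$ is

$$
\log\frac{1-h_jr^-}{1-h_jr^+}-G(A-h_jN_j^-)+G(A-h_jN_j^+).
$$

Since $G'\ge3/(A+1)$ on $(0,A]$, for $\Delta_j\ge0$ this is at most

$$
h_j\Big(\frac{10}9|r^+-r^-|-\frac{3\Delta_j}{A+1}\Big).
$$

The case $\Delta_j\le0$ is symmetric. Thus a good step can increase $|\Delta_j|$ only if

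$$
|\Delta_j|\le(A+1)\Big(\frac{10}{27}|r^+-r^-|+\frac E{h_j}\Big), \tag{3}
$$

where $E$ is $\tau$ plus the two rounding errors. In particular, $E/h_j=o(1)$.

Let $W_j=N_j+\kappa N_i$. The right side of (3) is at most $0.4(W_j+2\alpha_0+2+\tau n)$, which is nondecreasing in time. Lemma 1 gives

$$
N_j^\pm\ge0.3N_j-0.2\kappa N_i-C_2(1+\tau n).
$$

Adding $\kappa$ times the same inequality for pair $i$, we obtain

$$
N_j^\pm+\kappa N_i^\pm\ge0.1W_j-2C_2(1+\tau n). \tag{4}
$$

**Part 2: Both pairs receive enough pseudo-label.** From $n\le W_j/\kappa+1+\tau n$ we get $\tau n=o(1)(W_j+1)$. At every point of pair $j$,

$$
\alpha_0+0.8(N_j^\pm+\kappa N_i^\pm)\le\alpha_n^\pm\le\alpha_0+W_j+S.
$$

By (4), both pseudo-counts are comparable to $W_j+1$. Hence $V_n$ is comparable to $1/(W_j+1)$ there, with constants depending only on $\alpha_0$.

A good step therefore selects pair $j$ only if $N_j\le C_3(W_i+1)$. Lemma 1 gives

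$$
n=S+N_1+N_2\le(C_3+1)(W_i+1)+2+2\tau n .
$$

Thus $W_i+1\ge c_2n$ for both values of $i$. This proves the bounds in (a) on the clouds, and also for the rounded pseudo-counts. The bounds hold at the probe because its kernel values differ by $o(1)$ from those at $s_2^+$.

**Part 3: The probe is not a good choice.** For a labeled point $x'$, the differences $\mathcal K(x',s_2^\pm)-\mathcal K(x',x^0)$ are $O(b_2^2)$. Since $|\varepsilon w|^2=o(b_2^2)$, their average is

- $-(1+o(1))b_2^2$ if $x'$ is the probe or lies in pair 2;
- $-(\chi+o(1))b_2^2$ if $x'$ lies in pair 1.

Write $\alpha^\pm,\beta$ for the values at the probe. Expanding (1) gives

$$
\frac{\log V_n(s_2^+)+\log V_n(s_2^-)}2-\log V_n(x^0)
=b_2^2\sum_{y=\pm}\Big(G'(\beta)-\frac1{\alpha^y}\Big)\big(\alpha^y-\alpha_0+(\chi-\kappa)N_1^y\big)+o(b_2^2).
$$

The terms containing $\chi-\kappa$ contribute at most $2\kappa_0/c_0$ to the sum in absolute value. For the other terms, use $1/\alpha^++1/\alpha^-\ge4/\beta$ and $\beta-2\alpha_0\ge1$:

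$$
\sum_y\Big(G'(\beta)-\frac1{\alpha^y}\Big)(\alpha^y-\alpha_0)
\ge(\beta-2\alpha_0)G'(\beta)-2+\frac{4\alpha_0}\beta
=\frac{\beta-2\alpha_0}{\beta+1}\ge\frac1{2\alpha_0+2}.
$$

For small $\kappa_0$, one of the two sites beats the probe by a positive multiple of $b_2^2$. This exceeds $\tau$ and the rounding error. The induction is complete, and (a) follows.

**Part 4: Proof of (b).** Expand $N_j^+A^--N_j^-A^+$, using $N_j^+N_i^--N_j^-N_i^+=\Delta_jN_i^--N_j^-\Delta_i$. This gives

$$
|r^+-r^-|\le\frac{\alpha_0+S+\kappa(|\Delta_1|+|\Delta_2|)}{c_0^2\,n}.
$$

The improved rounding bound gives $(A+1)E/h_j=O(1+\varepsilon^{7/4}n)$. Let $M_n$ be the maximum of $|\Delta_1|+|\Delta_2|$ up to time $n$. Applying Lemma 1 to (3) for both pairs yields

$$
M_n\le C_4\kappa M_n+O(1+\varepsilon^{7/4}n).
$$

Taking $\kappa_0\le1/(2C_4)$ proves (b).

**Part 5: Proof of (c).** By (a) and (b), on pair $j$ we have $nV_n=v_j(N_1/n)+o(1)+O(1/n)$. The derivative of $v_2-v_1$ is at least $(1-\kappa)/2$. So a good step selects pair $j$ only if

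$$
N_j\le(2q_j+o(1))n+O(1).
$$

By Lemma 1, a bound of this form holds at all times. The identity $N_1+N_2=n-S$ gives the matching lower bounds, and (b) gives (c). ∎

### 3.4 Query selection within a cloud

Write $o^*(n)$ for a quantity of size at most $o(1)(n+n_0)$. Call step $n$ *regular* if it is good and $n\ge\varepsilon^{-1/2}$. A $\tau$-greedy sequence has $o^*(n)$ irregular steps up to time $n$, and satisfies $N_j^\pm=q_jn+o^*(n)$.

Let $\Sigma_j^\pm$ be the sum of the displacements of those among $X_1,\dots,X_n$ that lie in cloud $(j,\pm)$. With (2) evaluated at $f_*$, define

$$
\Gamma=2q_2+2\chi q_1,\qquad
\varrho=\frac{3/(a_1+a_1')-1/a_1'}{3/(a_1+a_1')-1/a_1}.
$$

Since $0.9a_1\le a_1'<a_1$, we have $0<\varrho<1$. The strict inequality $\varrho<1$ is the asymmetry that the construction uses.

**Lemma 3.** *Suppose that the elements of $U_1^+$ have equal norms. Consider a regular step $n$ of a $\tau$-greedy sequence. If it selects a cloud of pair 2, the selected displacement maximizes*

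$$
\tfrac12\Gamma n|u|^2-u\cdot(\Sigma_2^++\Sigma_2^-+\chi\Sigma_1^++w) \tag{5}
$$

*over that cloud, up to $o^*(n)$. If it selects cloud $(1,+)$, the same holds for*

$$
-u\cdot(\Sigma_1^++\chi\Sigma_2^++\varrho\chi\Sigma_2^-+\chi w). \tag{6}
$$

*Proof.* Let $x,\tilde x$ lie in the selected cloud, with displacements $u,\tilde u$. Let $u_i$ be the displacement of $X_i$.

By Lemma 2, the pseudo-counts at $x$ and $\tilde x$, divided by $n$, equal $(\bar a^+,\bar a^-)+o(1)$. Here $(\bar a^+,\bar a^-)$ is $(a_2,a_2)$ for pair 2 and $(a_1,a_1')$ for cloud $(1,+)$. Put $\vartheta^y=3/(\bar a^++\bar a^-)-1/\bar a^y$. The mean value theorem, applied to (1) and then to $k$, gives

$$
\frac n{2\varepsilon^2}\log\frac{V_n(x)}{V_n(\tilde x)}
=\sum_{i\le n}\big(\vartheta^{Y_i}\omega_i+o(1)\big)\Big(\frac{|u|^2-|\tilde u|^2}2-(u-\tilde u)\cdot u_i\Big),
$$

where $\omega_i$ is the limit of $-k'(|x-X_i|^2)$ as $\varepsilon\to0$.

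We have $\sum_i|u_i|=O(n+Sn_0)=O(n+n_0)$, so the $o(1)$ terms contribute $o^*(n)$. Probe labels after the first contribute $O(\tau n_0n)=o^*(n)$. If $x$ is the selected point, the left side is at least $-\tau n/(2\varepsilon^2)$, which is also $o^*(n)$.

For pair 2, $\vartheta^+=\vartheta^->0$. Here $\omega_i=1$ for pair 2 and the probe, and $\omega_i=\chi$ for pair 1. Thus $\sum_i\omega_i=\Gamma n+o^*(n)$, and (5) follows.

For cloud $(1,+)$, $\vartheta^+>0$ and $\vartheta^-=\varrho\vartheta^+$. Here $\omega_i=1$ for this cloud, and $\omega_i=\chi$ for pair 2 and the probe. The terms from cloud $(1,-)$ vanish. This gives (6). ∎

**Lemma 4.** *Fix a cloud of pair $j$ and a constant $R>0$. Along a $\tau$-greedy sequence, let $Z_n$ be real numbers with $Z_1=0$. Suppose that:*

- *$|Z_{n+1}-Z_n|\le R$ when step $n$ selects this cloud, and $|Z_{n+1}-Z_n|\le q_jR$ otherwise;*
- *for some threshold $0\le H_n=o^*(n)$, every regular step that selects this cloud while $|Z_n|>H_n$ has increment $-R\operatorname{sign}Z_n$.*

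*Then $Z_n=o^*(n)$.*

*Proof.* Let $m\le n$ be the last time at which $Z_m\le H_m$. Between $m$ and $n$ the cloud is selected $q_j(n-m)+o^*(n)$ times. All but $o^*(n)$ of these selections decrease $Z$ by $R$. The remaining steps increase $Z$ by at most $q_jR(n-m)+o^*(n)$ in total. Thus $Z_n\le o^*(n)$. The same argument applies to $-Z$. ∎

### 3.5 Following a prescribed flow

**Proposition 1.** *Given $F,z_0,T,\delta$, the clouds, $w$, $\varepsilon$, $\Pi$ and $n_*$ can be chosen so that every infinite $\tau$-greedy sequence satisfies conclusions 1 and 2 of Theorem 1. In conclusion 2 we also have $|\alpha_n^+(x^0)-\alpha_n^-(x^0)|\ge\varepsilon^2n$.*

*Proof.* **Part 1: Choice of the clouds.** Choose $R_0\ge1$ so that the closed ball $B_0$ of radius $R_0$ about the origin contains $z_0/q_2$ and the range of $P/q_2$. Fix $\gamma\in(0,1/2)$, which will be small, and a finite $\gamma$-net $\Xi\subset B_0$ of $B_0$. Put

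$$
g'=\frac{\chi^2}{2-\varrho\chi^2},\qquad g=(1-\varrho)g',\qquad
\iota=\frac{g\gamma^2}{R_0^2},\qquad L=\frac{10R_0^2}\gamma .
$$

Then $0<g<g'<1/100$.

Split the displacement space as $\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R$. Call these the output, input, clock and padding coordinates. Let $U_2^+$ consist of

$$
u_\xi=(P(\xi)/q_2,\ \iota\xi,\ 0,\ \pi_\xi)\quad(\xi\in\Xi),\qquad
u_\star=(z_0/q_2,\ 0,\ \iota,\ \pi_\star).
$$

For a sufficiently large constant $Q$, we can choose the padding coordinates so that

$$
\tfrac12\Gamma|u_\xi|^2=Q-\tfrac12\iota g|\xi|^2,\qquad \tfrac12\Gamma|u_\star|^2=Q-\iota gL. \tag{7}
$$

Finally, let

$$
U_1^+=\{(\eta,\eta,0,0):\eta\in\{\pm R_1\}^d\},\qquad
U_2^-=\{\pm R_2\}^d\times\{0\}\times\{0\}\times\{\pm R_2\},
$$

$$
w=(\sqrt{n_0}\,e_1,\ 0,\ -gLn_0,\ 0).
$$

Here $R_1=R_0/q_1$, and $q_2R_2$ exceeds the norm of every element of $U_2^+\cup U_1^+$. None of the sets depends on $\varepsilon$.

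Write

$$
\Sigma_2^+=(p,\ell,\ell_\star,\tilde p),\qquad \Sigma_2^-=(\nu,0,0,\tilde\nu),\qquad \Sigma_1^+=(\sigma,\sigma,0,0),\qquad z_n=p/n .
$$

Then $z_n\in B_0$, $|z_{n+1}-z_n|\le2R_0/(n+1)$, $|\ell|\le\iota R_0n$ and $|\ell_\star|\le\iota n$.

**Part 2: Two cancellations.** All elements of $U_2^-$ have the same norm. By (5), each nonzero coordinate of a regular selection from $U_2^-$ has the sign opposite to the corresponding coordinate of $(p+\nu+\chi\sigma,\ \tilde p+\tilde\nu)$, unless that coordinate is $o^*(n)$. The contribution of $w$ is absorbed here because $\sqrt{n_0}=o^*(n)$. Lemma 4, applied to each coordinate with $R=R_2$, gives

$$
p+\nu+\chi\sigma=o^*(n),\qquad \tilde p+\tilde\nu=o^*(n). \tag{8}
$$

On $U_1^+$, expression (6) equals $-\eta\cdot(2\sigma+\chi p+\chi\ell+\varrho\chi\nu)+o^*(n)$. By (8) this is $-\eta\cdot Z+o^*(n)$, where

$$
Z=(2-\varrho\chi^2)\sigma+\chi(1-\varrho)p+\chi\ell .
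$$

Steps outside cloud $(1,+)$ change each coordinate of $Z$ by at most $R_0=q_1R_1$. Lemma 4 with $R=(2-\varrho\chi^2)R_1$ gives $Z=o^*(n)$. Equivalently,

$$
\chi\sigma=-gp-g'\ell+o^*(n). \tag{9}
$$

Let $\Pi$ be $-\chi/(g\varepsilon)$ times the projection onto the input coordinates. Then $\zeta_n=-\chi(\ell+\sigma)/(gn)$, and (9) gives

$$
|\zeta_n-z_n|\le\gamma^2+o(1)\qquad(n\ge n_0). \tag{10}
$$

**Part 3: Selections from $U_2^+$.** By (8), the output and padding coordinates contribute only $o^*(n)$ to the inner product in (5). By (9), the input component of the vector in (5) is $-gp+(1-g')\ell+o^*(n)$. Its clock component is $\ell_\star-gLn_0$.

Substitute (7) into (5), subtract $Qn$, and divide by $\iota g$. Up to errors of at most $\gamma^2n+o^*(n)$, the resulting scores are

$$
n\big(\xi\cdot z_n-\tfrac12|\xi|^2\big)\ \text{ for }u_\xi,\qquad L(n_0-n)\ \text{ for }u_\star .
$$

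The first score has absolute value at most $\frac32R_0^2n$. Put $n_*=\lceil(1+\gamma)n_0\rceil$, and consider a regular selection from $U_2^+$ with $\varepsilon$ small.

If $n\le(1-\gamma)n_0$, then $L(n_0-n)\ge10R_0^2n_0$, so the selection is $u_\star$. It follows that $z_n=z_0+o(1)$ at $n=\lfloor(1-\gamma)n_0\rfloor$. The bound on the increments of $z_n$ then gives

$$
|z_{n_*}-z_0|\le8R_0\gamma+o(1). \tag{11}
$$

If $n\ge n_*$, then $L(n_0-n)\le-5R_0^2n$, so the selection is some $u_\xi$. Comparison with a net point within $\gamma$ of $z_n$ gives $|\xi-z_n|^2\le5\gamma^2+o(1)$. Hence

$$
|\xi-z_n|\le3\gamma . \tag{12}
$$

**Part 4: The differential equation.** In this part $C$ denotes constants independent of $\gamma$ and $\varepsilon$. Let $n_*\le n\le m\le Tn$, and let $I_i$ indicate that step $i$ selects cloud $(2,+)$. By (12),

$$
\Big|mz_m-nz_n-\frac1{q_2}\sum_{i=n}^{m-1}I_iP(z_i)\Big|\le(C\gamma+o(1))m .
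$$

On this window, the partial sums of $I_i-q_2$ are $o(1)m$ by Lemma 2. The sequence $P(z_i)$ is bounded and has total variation at most $2R_0\operatorname{Lip}(P)\log T$. Summation by parts therefore allows us to replace $I_i/q_2$ by $1$ in the last display.

The curve $y(t)=\Phi_{\log(t/n)}(z_n)$ satisfies $(ty)'=P(y)$ and stays in $B_0$. Thus $my(m)-nz_n$ differs from $\sum_{i=n}^{m-1}P(y(i))$ by at most $C$. Subtracting,

$$
|z_m-y(m)|\le\frac{\operatorname{Lip}(P)}n\sum_{i=n}^{m-1}|z_i-y(i)|+C\gamma+o(1).
$$

Grönwall's inequality gives $|z_m-y(m)|\le C\gamma+o(1)$. Together with (10), (11) and the Lipschitz continuity of the flow, this proves conclusion 1 once $\gamma$, and then $\varepsilon$, is small enough.

**Part 5: The classifier.** Let $n\ge\varepsilon^{-2}$. For $X_i$ in pair $j$,

$$
\mathcal K(X_i,x^0)=k(|s_j^+|^2+\varepsilon^2|w|^2)+\varepsilon^2(\omega_i+o(1))(2u_i\cdot w-|u_i|^2),
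$$

where $\omega_i=1$ for $j=2$ and $\omega_i=\chi$ for $j=1$. Multiply by $Y_i$ and sum. Three contributions are $o(\varepsilon^{5/3})n$:

- The constant terms and the probe's own labels contribute $O(1+\varepsilon^{7/4}n)$, by Lemma 2.
- The terms $|u_i|^2$ contribute $O(\varepsilon^2n)$.
- The clock coordinate contributes $O(\varepsilon^{4/3}(n_0+\tau n))$, since $u_\star$ is selected at most $n_*+\tau n$ times.

Only the first output coordinate remains. By (8) and (9),

$$
\begin{aligned}
\alpha_n^+(x^0)-\alpha_n^-(x^0)
&=2\varepsilon^{5/3}\big((p-\nu+\chi\sigma)\cdot e_1+o(1)n\big)\\
&=4\varepsilon^{5/3}n\Big(\big((1-g)z_n-g'\ell/n\big)\cdot e_1+o(1)\Big).
\end{aligned}
$$

Here $|g'\ell/n|\le\gamma^2$. By (10), conclusion 2 and the stated margin follow for small $\gamma$ and $\varepsilon$. ∎

### 3.6 From greedy sequences to DiAL

Fix $\mathcal X$ and $\tau$ as in Proposition 1, and a positive probability vector $\rho_0$ on $\mathcal X$. We now allow the points to be spread over small balls, and we add a remote cluster.

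Let $x^\infty$ lie far out on the negative $x_2$-axis, with label $-$. For $\theta\in(0,1]$ and small $r>0$, let $\rho$ be any distribution that gives mass $\theta\rho_0(x)$ to each closed ball $B(x,r)$, $x\in\mathcal X$, and mass $1-\theta$ to $B(x^\infty,r)$. Labels are constant on each ball, so they remain linearly separable.

Start with one labeled point in $B(x^0,r)$ and, if $\theta<1$, one in $B(x^\infty,r)$. Points in $B(x^\infty,r)$ are called *remote*, and the others *near*. Let $m_n$ count the near points among the first $n$.

**Lemma 5.** *Given $\delta\in(0,1)$, there is $\Lambda<\infty$, and for each $\lambda>0$ there is $\theta_\lambda\in(0,1)$, with the following property. Suppose that $\lambda_n\ge\lambda n$ and that either*

*(I) $\lambda=\Lambda$, or*

*(II) $\theta=\theta_\lambda$ and the schedule is nondecreasing.*

*If $r$ is small enough and $x^\infty$ is far enough, uniformly over such schedules, then with probability at least $1-\delta$ we have $\inf_nm_n/n>0$, and the centers of the balls containing the successive near points form a $\tau$-greedy sequence. Under the Maximum Value policy this holds surely.*

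*Proof.* We use a standard maximal inequality. If each event in an adapted sequence has conditional probability at most $p$, then

$$
\mathbb P(\text{for some }n,\text{ more than }an\text{ of the first }n\text{ events occur})\le p/a. \tag{13}
$$

To see this, dominate the indicators by independent Bernoulli variables and apply Doob's inequality to their averages, which form a reverse martingale.

Write $m=m_n$, and let $H\ge2$ be a constant chosen below. We set budgets for three types of query.

| Type | Query made at time $n$ | Budget |
|---|---|---|
| A | remote, while $n\ge Hm$ | $n/2$ through step $n$ |
| B | near, while $\lambda_n<\Lambda m$ | $\lambda n/\Lambda$ through step $n$ |
| C | near and bad for the sequence of centers, while $\lambda_n\ge\Lambda m/3$ | $\tau m$ among the first $m$ near steps |

Stop the process when a budget is first exceeded. Before that time, Lemma 1 gives $n-m\le Hm+1+n/2$. Hence

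$$
n\le2(H+2)m. \tag{14}
$$

Every near query before the stopping step has $\lambda_n\ge\Lambda m/3$. This is immediate in case (I). In case (II), Lemma 1 gives $m\le2\lambda_n/\Lambda+1$. A near query also implies $\lambda_n/\Lambda\ge1$, either because it is not of type B or because it respects the budget for type B. Thus $m\le3\lambda_n/\Lambda$.

It follows that the centers form a $\tau$-greedy sequence until the stopping step. Their pseudo-counts are at least $c_0m$ by Lemma 2. By (14), for small $r$ and distant $x^\infty$, the true pseudo-counts on each near ball differ from those computed from the centers by an arbitrarily small multiple of $m$.

We may therefore assume that the two variances agree within a factor $e^{\pm\tau/4}$. In particular, $c_1/(2m)\le V_n\le2C_1/m$ on the near balls. We now bound the conditional probability of each type.

**Type C.** The variance on a ball with a bad center is below that on the ball with the best center by at least $\tau c_1/(4m)$. Given the past and the fact that the query is near, the probability is at most $e^{-\Lambda\tau c_1/12}/\min\rho_0$. Choose $\Lambda$ to make this at most $\delta\tau/3$.

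**Type B.** This type does not occur in case (I). In case (II), the normalizing constant of the policy is at least $1$, so the probability is at most $\theta e^{2C_1\Lambda}$. Choose $\theta_\lambda$ to make this at most $\delta\lambda/(3\Lambda)$.

**Type A.** When $n\ge Hm$, at least half of the labeled points are remote. So $V_n\le2/n$ on the remote ball, while $V_n\ge c_1H/(2n)$ on the near balls. For $H>4/c_1$, the probability is at most $\theta^{-1}e^{-\lambda(c_1H/2-2)}$. Choose $H$ to make this at most $\delta/6$.

The parameters are chosen in the order $\Lambda$, $\theta$, $H$, and then $r$ and $x^\infty$. By (13), each budget is exceeded with probability at most $\delta/3$. For type C we apply (13) along the near steps. Under the Maximum Value policy, none of the three types occurs. ∎

### 3.7 Proofs of the main theorems

#### 3.7.1 Proof of Theorem 1

Apply case (I) of Lemma 5 with $\theta=1$ and $\rho=\rho_0$ supported on the centers. Then apply Proposition 1. ∎

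#### 3.7.2 Proof of Theorem 2

Let $d=2$, let $J$ be rotation by a right angle, and take

$$
P(z)=\frac{z+Jz/2}{\max(|z|,1/2)},\qquad F(z)=P(z)-z,\qquad z_0=e_1 .
$$

For $|z|\ge1/2$, the radius has derivative $1-|z|$ and the angle has derivative $1/(2|z|)$.

Apply Proposition 1 with accuracy $1/100$ and an integer $T\ge e^{20}$. By induction on $j$, every $\tau$-greedy sequence has $\big||\zeta_n|-1\big|\le1/50$ at the times $n=n_*T^j$. On each window $[n,Tn]$ starting at such a time, the exact orbit makes more than one full turn. Therefore

$$
\zeta_n\cdot e_1\ge0.9\ \text{ infinitely often},\qquad \zeta_n\cdot e_1\le-0.9\ \text{ infinitely often}. \tag{15}
$$

Use case (I) of Lemma 5 for this pool, with $\theta=1/2$, $\rho_0(x^0)=1-\delta/4$ and failure probability $\delta/2$. Choose balls of radii at most $r$ whose volumes are proportional to the prescribed masses, and let $\rho$ be uniform on their union.

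Let $B_+$ and $B_-$ be the balls about $x^0$ and $x^\infty$. Each has conditional probability at least $1-\delta/4$ given its class. For small $r$ and distant $x^\infty$, they show that $\mathcal K$ is a $(\delta,1-\delta,\delta)$ class separator. The two initial points fall in these balls with probability at least $1-\delta/2$. So the conclusion of Lemma 5 holds with probability at least $1-\delta$.

On this event, (15) shows that the relative frequencies of the near balls among the near points do not converge. The balls are at positive distance from one another and $\inf m_n/n>0$. Hence $\mu_n$ has no weak limit.

By (14), we may also choose $r$ and $x^\infty$ so that the true pseudo-counts on $B_+$ differ by less than $\varepsilon^2m_n/2$ from those computed at $x^0$ from the centers. The margin in Proposition 1 and (15) then show that all of $B_+$ receives each of the two predictions infinitely often. Its probability is $1/2-\delta/8$.

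Under independent sampling, each of $B_\pm$ eventually contains at least $0.45n$ labeled points, and the other balls contain at most $\delta n$ in total. On either main ball, the correct pseudo-count is then at least $\alpha_0+0.4n$ and the other is at most $\alpha_0+2\delta n$. Both balls are classified correctly, so the error is at most $\delta$. ∎

#### 3.7.3 Proof of Theorem 3

For part 1, fix a point $x$ of the pool and a number $a>0$. Whenever $\mu_n(x)>a$, we have $V_n(x)\le1/(2an)$. The conditional probability of querying $x$ is then at most $\rho(x)e^{\lambda_n/(2an)}$, which tends to $\rho(x)$.

Lemma 1, applied to the number of queries of $x$, and the martingale strong law give $\limsup\mu_n(x)\le a+\rho(x)$ almost surely. Let $a\downarrow0$. Since $\mu_n$ and $\rho$ are probability vectors on a finite set, $\mu_n\to\rho$.

For part 2, use the pool that gave (15), with any positive $\rho_0$. Apply case (II) of Lemma 5 with $\rho$ supported on $\mathcal X\cup\{x^\infty\}$ and initial points $x^0,x^\infty$. With probability at least $1-\delta$, the share of the queries in $\mathcal X$ stays bounded away from zero, and their relative frequencies do not converge. Thus $\mu_n$ does not converge. ∎
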